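# Weighting a test set by its own Voronoi cells can be made exactly unbiased

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OSYN method estimates a model's true error by weighting each of $n$ test points by the synthetic mass of its Voronoi cell. Its guarantee is proved for cells fixed in advance. We ask which cells built from the test set itself support such a guarantee. Ordinary Voronoi cells do not: in each dimension $d\ge5$ the bound can fail with probability tending to one, even with a perfect generator. We prove that, for every distribution on a compact metric space, adding one fixed potential to the distances makes the estimate exactly unbiased for all losses simultaneously. The mean matching distance at most doubles, and the squared cell masses have expected sum at most $2/n$. Both constants are optimal. The resulting rule has nonnegative weights and, for $d\ge3$, attains the optimal Monte Carlo rate for Hölder integrands, with an absolute constant and no density assumption. It also satisfies a dimension-free version of the OSYN bound that tolerates an imperfect generator.

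## 1 Introduction

When labels are scarce, a generator can indicate how much of the population each test point represents. Hoang Thanh et al. [1] build OSYN on this idea. They partition the data space, count the synthetic points in each cell, and derive a lower bound on the true error. Their proof treats the partition as fixed, whereas their algorithm uses the Voronoi diagram of the test set.

The distinction matters because a test point is not a random draw from its own Voronoi cell. Some locations, called hubs, receive too much weight on average. We study three questions:

- **(Q1)** *Does the bound survive when the cells are the Voronoi cells of the test set?*
- **(Q2)** *Can the cells be changed, using only the generator, so that their masses are unbiased weights for every model?*
- **(Q3)** *What does this change cost in locality and in variance?*

Our contributions are the following.

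- *Theory:* We answer (Q2) positively at every sample size (Theorem 1). We answer (Q3) with dimension-free bounds (Theorems 1–3), and deduce a valid bound on the true error (Theorem 4).
- *Method:* The correction is a single function of the input. It can be determined before any test point or model is seen.
- *Examples:* We answer (Q1) negatively, find an explicit correction for the leading bias under smooth densities (Theorem 5), and show that our two structural constants are sharp.

## 2 Related Work

**Voronoi Weights.** Voronoi volumes are known to give biased quadrature rules. Existing remedies include periodic extension of the domain [2], boundary factors for uniform samples in a cube [3], and stationary Poisson sampling beyond the domain [4]. These exploit uniform sampling. For densities on $\mathbb R^d$, Devroye et al. [5] show that $n$ times the mass of the cell at a typical fixed point has limiting mean $1$ and limiting second moment at most $2$. For our cells, the first statement and the averaged form of the second hold at every $n$, in any compact metric space.

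**Matching and Control Variates.** Nearest-neighbor matching typically has bias of order $n^{-2/d}$ for smooth data [6, 7]. The control neighbors of Leluc et al. [8] attain the optimal rate $n^{-1/2-s/d}$ for $s$-Hölder integrands. Their weights can be negative, and their analysis requires all balls of radius $r$ to have mass comparable to $r^d$. Split-sample control variates also reach this rate with signed weights [9]. Our weights are the masses of a partition, and we need no condition on ball masses.

**Hubness and Balancing.** Hubs [10] are often countered by additive corrections such as CSLS [11]. For a *given* sample, offsets can make all cell masses equal [12], but our estimate would then be the plain test average. We instead equalize *expected* masses with a potential that does not depend on the sample. Equalizing winning probabilities has a finite-agent analogue in fair division [13]. Our factor two resembles the price of preserving the source law in lossy compression [14], although our output must be one of the sampled points.

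## 3 Model Evaluation with Balanced Cells

We first fix the setting and then state the results. All proofs are in Appendix A.

### 3.1 Preliminaries

**Notations:** Inputs lie in a compact metric space $(\mathcal X,\rho)$. The test set $S$ consists of $n\ge2$ i.i.d. labeled points from $P_0$, with inputs $X_i$. A fixed model $h$ has losses $L_i\in[0,1]$ on them. Its true error is $F=\mathbb EL_1$, and $f(x)=\mathbb E[L_1\mid X_1=x]$.

The generator's input law is $P$, and $Z\sim P$ is independent of $S$. The generator is *faithful* if $X_1\sim P$. Nothing is assumed about its labels. Write $R_n=\min_i\rho(Z,X_i)$, and let $\|\cdot\|_q$ be the $L^q$ norm.

Fix $q\ge1$. A continuous *potential* $\psi:\mathcal X\to\mathbb R$ defines the score
$$\sigma_z(x)=\rho(z,x)^q+\psi(x).$$
We say that $x$ *beats* $y$ at $z$ if $\sigma_z(x)<\sigma_z(y)$. The *winner* $W(z)$ is the index of the test input with the least score, with ties broken by distance and then by index. Put $W=W(Z)$ and
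$$\mathcal Z_i=\{z:W(z)=i\},\qquad p_i=P(\mathcal Z_i),\qquad V=\sum_ip_iL_i .$$
The choice $\psi=0$ gives ordinary Voronoi cells. We use a tie-breaking convention throughout:

**(T)** For every $x$ and $P$-almost every $x'$, the law of $\rho(Z,x)^q-\rho(Z,x')^q$ has no atoms.

This holds whenever $P$ has a density on $\mathbb R^d$ or on the flat torus $\mathbb T^d$, with $d\ge2$. It can be arranged for *every* $P$ by **jittering**: attach an independent uniform point of $\mathbb T^2$ to each input, and add $\varepsilon$ times the torus distance to $\rho$. Here $\varepsilon>0$ is arbitrarily small.

**Problem setting:** Draw $g$ fresh inputs from $P$. Let $g_i$ of them fall in $\mathcal Z_i$, and put $w_i=g_i/g$. Let $G$ be any labeled set whose part $G_i$ in $\mathcal Z_i$ has $g_i$ points. Its mean loss is $F(G,h)$, and its sensitivity is $\epsilon_h(G,S)=g^{-1}\sum_i\sum_{u\in G_i}|\ell(h,u)-L_i|$. At confidence $1-\delta_1-\delta_2$, the bound of [1] reads
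$$F\ge\Big(\sqrt{F(G,h)-\epsilon_h(G,S)-B+D}-\sqrt D\Big)^2,\tag{1}$$
where $B^2=\frac12\ln(1/\delta_2)\sum_iw_i^2$ and $0\le D\le\ln(1/\delta_1)/g$. The triangle inequality gives
$$F(G,h)-\epsilon_h(G,S)\le\sum_iw_iL_i\le F(G,h)+\epsilon_h(G,S).\tag{2}$$
The left inequality is an equality when each point of $G_i$ has loss at least $L_i$. OSYN's search over $G$ therefore aims at $\sum_iw_iL_i$, a Monte Carlo approximation of $V$.

### 3.2 Existence and locality

Call $\psi$ **balanced** if, for independent $Z,X_2,\dots,X_n\sim P$,
$$\Pr(x\text{ beats }X_2,\dots,X_n\text{ at }Z)=\frac1n\qquad\text{for every }x\in\mathcal X.\tag{3}$$

**Theorem 1.** *For every $P$, $n$ and $q$, a balanced potential exists. For $q=1$ it can be chosen $1$-Lipschitz. If $\psi$ is balanced and the generator is faithful, then:*

*(a) $X_W\sim P$, and $\mathbb EV=F$ for every model and loss.*

*(b) Among all random indices $J$ with $X_J\sim P$, the winner $W$ is the almost surely unique minimizer of $\mathbb E\rho(Z,X_J)^q$.*

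*(c) $\|\rho(Z,X_W)\|_q\le2\|R_n\|_q$.*

Two implications are worth noting.

- By (b), the balanced partition is canonical. It is the most local unbiased way to assign synthetic points to test points.
- For $q=1$, distinct test inputs lie in their own cells, because $\psi(X_i)\le\rho(X_i,X_j)+\psi(X_j)$. For $q=2$ in Euclidean space, the cells form a power diagram.

### 3.3 Accuracy

Balance constrains only the first moment of a cell's mass. It nevertheless controls the second moment, with no geometric assumption.

**Theorem 2.** *If $\psi$ is balanced and the generator is faithful, then $\mathbb E\sum_ip_i^2\le2/n$.*

**Theorem 3.** *Under the same assumptions, let $\bar v=\operatorname{ess\,sup}_x\operatorname{Var}(L_1\mid X_1=x)$. Then*
$$\mathbb E(V-F)^2\le\frac{2\bar v}n+\frac{11}n\,\|f(X_W)-f(Z)\|_3^2 .\tag{4}$$
*In particular:*

*(a) For fixed $P_0$ and $h$, the last term is $o(1/n)$, without any regularity of $f$.*

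*(b) Let $q=3$, and let $\mathcal X\subset\mathbb R^d$ have diameter at most $1$, with $d\ge3$. Suppose $|f(x)-f(y)|\le\Lambda|x-y|^s$ for some $s\in(0,1]$. For every $P$, jittered if necessary with $\varepsilon\le n^{-1/d}/100$,*
$$\mathbb E(V-F)^2\le 2\bar v/n+400\,\Lambda^2n^{-1-2s/d}.$$

Suppose the label is a function of the input, so that $\bar v=0$.

- By (a), $V$ is asymptotically more accurate than the plain test average for every loss of positive variance.
- By (b), its root mean squared error is at most $20\Lambda n^{-1/2-s/d}$. This order is optimal among all randomized rules, already for the uniform law on a cube [15].

### 3.4 Bounds for the true error

We now allow an imperfect generator.

**Theorem 4.** *Let $\psi$ be balanced for $P$, and let $\tau$ be the total variation distance between $P$ and the law of $X_1$. For $\delta\in(0,1)$, put*
$$\kappa=3+\frac{2n}g+n\sum_iw_i^2,\qquad B^*=2\tau+\sqrt{\frac\kappa n\ln\frac\kappa{\delta^2}} .$$
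*Each of the following holds with probability at least $1-\delta$, simultaneously for all $G$ with counts $(g_i)$:*
$$F\ge F(G,h)-\epsilon_h(G,S)-B^*,\qquad F\le F(G,h)+\epsilon_h(G,S)+B^*.$$

- For $\tau=0$, Theorem 2 gives $\mathbb E\kappa\le5+3n/g$. For $g\ge n$, the penalty thus has the order $n^{-1/2}$ intended in (1), in every dimension.
- The generator's error costs $2\tau$. It is not amplified by $n$, although the potential is fitted to the wrong law.

## 4 Method for Estimating the True Error with Balanced Cells

**Algorithm 1.**

1. Find a potential satisfying (3) for the generator and the test size $n$.
2. Draw $g$ synthetic inputs and assign each to the test point with the least score.
3. Return $\sum_iw_iL_i$ and, given an upper bound on $\tau$, the radius $B^*$.

Step 1 uses no labels and serves all models. A balanced potential maximizes the concave functional
$$\Phi(\phi)=\mathbb E\min_i\big[\rho(Z,X_i)^q+\phi(X_i)\big]-\mathbb E\phi(Z),$$
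where all $n+1$ points are drawn from $P$. Indeed, evaluating the minimum at the winner for $\psi$ and using $X_W\sim P$ gives $\Phi(\phi)\le\mathbb E\rho(Z,X_W)^q=\Phi(\psi)$.

**Computational complexity.** Once the values $\psi(X_i)$ are known, Step 2 takes $gn$ distance evaluations, as it does for ordinary cells. We do not analyze the cost of Step 1.

## 5 Examples

### 5.1 Ordinary cells invalidate the bound

Let the generator be faithful, with a smooth positive density $\varphi$ on $\mathbb T^d$, $d\ge2$. Let $v_d$ be the volume of the unit ball. To first order, the mean squared nearest-neighbor distance at $x$ is
$$m_n(x)=\Gamma(1+2/d)\,(nv_d\varphi(x))^{-2/d}.$$

**Theorem 5.** *(a) For $q=2$, $\psi=-\theta m_n$ with $\theta$ fixed, and smooth $f$,*
$$\mathbb EV-F=\frac1d\Big(\frac12+\frac1d-\theta\Big)\int m_n\,\nabla\varphi\cdot\nabla f\,dx+o(n^{-2/d}).$$

*(b) Let $d\ge5$, let $\varphi$ be nonconstant, and take a zero-one loss with $f=\varphi/\max\varphi$. Use ordinary Voronoi cells, $g\ge n$, and a set $G$ of misclassified points, which is optimal by (2). For any fixed $\delta_1,\delta_2\in(0,1)$, bound (1) fails with probability tending to one.*

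For $\theta=0$, part (a) is a form of the known matching bias [6, 7]. The value $\theta=\frac12+\frac1d$ cancels it for every smooth $f$. On unit vectors, CSLS [11] subtracts from the squared distance one half of a mean squared neighbor distance. Its coefficient thus agrees with the large-$d$ limit of ours.

Part (b) concerns the multinomial counts assumed in Theorem 1 of [1]. The implementation in [1] also clips those counts, a step we do not study.

### 5.2 Sharpness of the constants

**The factor in Theorem 1(c).** Take a hub of mass $n^{-1/2}$ and $n^2$ equally likely leaves. Each leaf is at distance $1$ from the hub and $2$ from the other leaves. Jitter with $\varepsilon\to0$ as $n\to\infty$.

The hub is sampled with probability tending to one, so $\|R_n\|_q\le1+o(1)$. On the other hand, $\rho(Z,X_W)\ge2$ unless $Z$ or $X_W$ is at the hub, or the leaf of $Z$ is sampled. Since $X_W\sim P$, these exceptions have probability at most $2n^{-1/2}+1/n$. The ratio therefore tends to $2$.

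With ordinary cells and a model that errs only at the hub, this example has $F\to0$ but $\mathbb EV\to1$.

**The factor in Theorem 2.** Take the uniform law on $\mathbb Z_N\times\{0,1\}$. Put distinct points on the same side at distance $2$, set
$$\rho((a,0),(b,1))=1+\frac{(b-a)\bmod N}N,$$
and jitter with $\varepsilon<1/N$. Translations and the swap $(a,0)\leftrightarrow(-a,1)$ generate a transitive group of measure-preserving isometries. Hence $\psi=0$ is balanced.

Suppose one side holds $k$ test points, with $0<k<n$. As $N\to\infty$, their cell masses converge in law to half the spacings of $k$ uniform points on a circle. The squares of these masses have expected sum $1/(2(k+1))$. Adding both sides and averaging over $k\sim\mathrm{Bin}(n,\frac12)$ gives $2/(n+1)-O(2^{-n})$.

## 6 Conclusion

One potential, determined by the generator and the test size, turns the cells of a test set into exactly unbiased weights. The cells remain local, their masses remain spread out, and an OSYN-type bound becomes valid.

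The results have three limitations. They concern the exact potential, and we report no numerical experiments. The test set must be i.i.d. from the target law. Finally, $B^*$ is no smaller than Hoeffding's radius for the plain average, so the gain in Theorem 3 is a gain in point estimation.

## Appendix A Proofs for Main Results

**Verification of (T).** A Lipschitz function has zero gradient almost everywhere on each level set. For $x\ne x'$ in $\mathbb R^d$ or $\mathbb T^d$, $d\ge2$, the gradients of $\rho(\cdot,x)$ and $\rho(\cdot,x')$ are linearly independent almost everywhere. So, for $a,b\ge0$ and $\varepsilon>0$, the function $(a+\varepsilon\rho(\cdot,x))^q-(b+\varepsilon\rho(\cdot,x'))^q$ has null level sets. This covers densities. It also covers jittering, after conditioning on the original coordinate of $Z$.

Under (T), a fixed point and an independent draw from $P$ almost surely have different scores at $Z$. We use this without further comment, and write $c=\rho^q$.

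### Proof of Theorem 1

*Existence.* Let $\omega(x,x')=\sup_z|c(z,x)-c(z,x')|$. This function is continuous, and it equals $\rho$ when $q=1$. Fix $x_0$ and let
$$\mathcal K=\{\psi:\ \psi(x_0)=0,\ |\psi(x)-\psi(x')|\le\omega(x,x')\text{ for all }x,x'\}.$$
This set is convex, and it is compact in $C(\mathcal X)$ by Arzelà–Ascoli. With all points drawn from $P$, define
$$M_\psi(x)=\min_{2\le j\le n}[c(Z,X_j)+\psi(X_j)]-c(Z,x),$$
$$T\psi(x)=\inf\{t:\Pr(M_\psi(x)>t)\le1/n\}.$$
By (T), $M_\psi(x)$ has no atoms, so $\Pr(M_\psi(x)>T\psi(x))=1/n$. Quantiles are monotone and commute with adding constants. Therefore
$$|T\psi(x)-T\psi(x')|\le\omega(x,x'),\qquad\|T\psi-T\psi'\|_\infty\le\|\psi-\psi'\|_\infty .$$
Schauder's theorem, applied to $\psi\mapsto T\psi-T\psi(x_0)$, gives $\psi\in\mathcal K$ and a constant $k$ with $T\psi=\psi+k$.

It remains to show that $k=0$. Let $\Delta=\min_{j\ge2}\sigma_Z(X_j)-\sigma_Z(X_1)$. The fixed-point identity gives $\Pr(\Delta>k)=1/n$, and symmetry gives $\Pr(\Delta>0)=1/n$.

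If $k\neq0$, choose a ball of positive mass on which $\omega<|k|/2$. Given that all $X_i$ lie in this ball, $|\Delta|<|k|$, and by symmetry $\Delta$ takes each sign with positive probability. So $\Delta$ lies strictly between $0$ and $k$ with positive probability, a contradiction. Thus (3) holds.

*(a)* By (3), $p_i$ has conditional mean $1/n$ given the $i$th labeled point. Hence $\mathbb EV=F$. Replacing $L_i$ by $\mathbf 1\{X_i\in A\}$ shows that $X_W\sim P$.

*(b)* If $X_J\sim P$, then $\mathbb E\psi(X_J)=\mathbb E\psi(X_W)$. Therefore
$$\mathbb Ec(Z,X_J)-\mathbb Ec(Z,X_W)=\mathbb E[\sigma_Z(X_J)-\sigma_Z(X_W)]\ge0,$$
with equality only if $J=W$ almost surely.

*(c)* By (b), it suffices to construct one suitable $J$. Put $X_0=Z$, and let $r_i$ be the distance from $X_i$ to the nearest other point among $X_0,\dots,X_n$.

Join each point to a nearest neighbor. Delete edges as long as no vertex becomes isolated. Every remaining edge has an endpoint of degree one, so the graph is a disjoint union of stars. The $q$th powers of its edge lengths sum to at most $\sum_ir_i^q$.

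In a star with edge lengths $e_1,\dots,e_k$, travel from the center through all the leaves and back. The $c$-cost of this cycle is at most
$$e_1^q+\sum_{j<k}(e_j+e_{j+1})^q+e_k^q\le2^q\sum_je_j^q .$$
So some permutation $\pi$ of $\{0,\dots,n\}$ without fixed points satisfies $\sum_ic(X_i,X_{\pi(i)})\le2^q\sum_ir_i^q$.

Choose $\pi$ uniformly among the cheapest permutations without fixed points, and set $J=\pi(0)$. By exchangeability, all pairs $(X_i,X_{\pi(i)})$ have the same law. Averaging over $i$ gives $\mathbb Ec(Z,X_J)\le2^q\,\mathbb ER_n^q$. Since $\pi$ is a bijection, the same averaging gives $X_J\sim P$. ∎

### Proof of Theorem 2

Let $m=n-1$ and $u_z(x)=P\{y:x\text{ beats }y\text{ at }z\}$. Balance says that $\mathbb Eu_Z(x)^m=1/n$ for every $x$.

Fix $z,z',x$ outside the null set where ties have positive mass. Write $u=u_z(x)$ and $v=u_{z'}(x)$. Let $a$ be the mass of the points that lose to $x$ at both $z$ and $z'$. Let $b$ be the mass of those that beat $x$ at both. Averaging over independent $z,z',x\sim P$ gives
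$$\mathbb E\sum_ip_i^2=n\,\mathbb Ea^m.$$
Since $v+b\le1$, inclusion–exclusion yields
$$a=(v+b)-(1-u)\le u(v+b).$$

Let $Y$ be the winner at $z'$ among $m$ fresh draws from $P$. The number $(v+b)^m$ is the probability that each draw either loses to $x$ at $z'$ or beats $x$ at both queries. On this event, either all draws lose at $z'$, or $Y$ beats $x$ at both queries. Consequently
$$a^m\le u^mv^m+u^m\Pr(Y\text{ beats }x\text{ at }z).\tag{5}$$

The first term has mean $1/n^2$, by balance applied to $z$ and $z'$ separately. For the second term, fix $Y=y$ and integrate over $x$:
$$\int u_z(x)^m\,\mathbf 1\{y\text{ beats }x\text{ at }z\}\,P(dx)=\frac{u_z(y)^n}n\le\frac{u_z(y)^m}n .$$
The equality holds because both sides are the probability that $n$ draws all lose to $y$ and the first is the best of them. The query $z$ is independent of $Y$, so balance bounds the mean of the second term by $1/n^2$. Thus $n\,\mathbb Ea^m\le2/n$. ∎

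### Proof of Theorem 3

Conditioning on the inputs and using Theorem 2 gives
$$\mathbb E(V-F)^2\le\frac{2\bar v}n+\mathbb E\Big(\sum_ip_if(X_i)-F\Big)^2.$$
Let $Z'$ be a second independent query, and put $\xi=(Z,X_{W(Z)})$ and $\xi'=(Z',X_{W(Z')})$. Let $\mu$ be their common law, and set $e(z,x)=f(x)-f(z)$. The last expectation equals $\mathbb E\,e(\xi)e(\xi')$, and $\int e\,d\mu=0$.

*Step 1: one match reveals little about another.* Condition on $\xi=(z,x)$. Let $A$ be the set of points that beat $x$ at $z$, and put $r=r(\xi)=P(A)$. We claim that
$$t(\xi):=\mathrm{TV}\big(\mathrm{Law}(\xi'\mid\xi),\mu\big)\le2(r+1/n).\tag{6}$$

Up to order, the conditioned sample consists of $x$ and $n-1$ independent draws from $P(\cdot\mid A^c)$. Build it from an unconditioned sample $\tilde X_1,\dots,\tilde X_n$ as follows. Replace $\tilde X_1$ by $x$. For $j\ge2$, replace $\tilde X_j$ by an independent $T_j\sim P(\cdot\mid A^c)$ if $\tilde X_j\in A$.

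The winning point at $Z'$ can change only in three ways.

- The old winner has index $1$ or lies in $A$. By Theorem 1(a), this has probability at most $1/n+r$.
- The point $x$ beats $\tilde X_2,\dots,\tilde X_n$. By (3), this has probability $1/n$.
- For some $j\ge2$, $\tilde X_j\in A$ and $T_j$ beats all $\tilde X_k$ with $k\ne j$. By (3), each $j$ contributes $r/n$.

Adding these probabilities proves (6).

*Step 2: the covariance.* We argue as in the covariance inequality for absolutely regular pairs [16]. The signed measure $\nu=\mathrm{Law}(\xi,\xi')-\mu\otimes\mu$ is symmetric, and both marginals of $|\nu|$ equal $2t\,d\mu$. Hence
$$\mathbb E\,e(\xi)e(\xi')\le\int\frac{e(a)^2+e(b)^2}2\,|\nu|(da,db)=2\,\mathbb E[e(\xi)^2t(\xi)]\le\frac4n\,\mathbb E[e(\xi)^2(1+nr)].$$
The variable $r$ is distributed as the minimum of $n$ independent uniforms, so $\Pr(nr>y)\le\exp(-y)$. It follows that $\mathbb E(1+nr)^3\le16$. Hölder's inequality and $4\cdot16^{1/3}<11$ give (4).

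*(a)* Since $X_W\sim P$, every Lipschitz function $f_0$ satisfies
$$\|f(X_W)-f(Z)\|_3\le2\|f-f_0\|_{L^3(P)}+\mathrm{Lip}(f_0)\,\|\rho(Z,X_W)\|_3 .$$
The last norm tends to zero by Theorem 1(c), because $R_n\to0$ and $\rho$ is bounded. Lipschitz functions are dense in $L^3(P)$, which proves (a).

*(b)* Consider the Euclidean distances $r_0,\dots,r_n$ from the proof of Theorem 1(c), before jittering. The open balls $B(X_i,r_i/2)$ are disjoint and lie in a ball of radius $3/2$. So $\sum_ir_i^d\le3^d$, and exchangeability gives $\|r_0\|_3\le\|r_0\|_d\le3n^{-1/d}$. After jittering, $R_n\le r_0+\varepsilon$. Theorem 1(c) and Jensen's inequality give
$$\|f(X_W)-f(Z)\|_3\le\Lambda(6.02\,n^{-1/d})^s.$$
Finally, $11\cdot6.02^2<400$. ∎

### Proof of Theorem 4

Let $\zeta$ be the vector of the $n$ labeled test points and the $g$ queries $Z_1,\dots,Z_g$. Its law $\Pi$ is a product measure. Put
$$H=\sum_iw_iL_i,\qquad U=\sum_iw_i^2+\frac2n+\frac2g .$$
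We first show that, for all $\lambda>0$,
$$\mathbb E\exp\big(\lambda(H-F-2\tau)-\lambda^2U/2\big)\le1.\tag{7}$$

*Step 1: Marton's coupling [17].* Let $Q$ have a density with respect to $\Pi$ that is bounded above and away from zero. Let $d_k$ be its conditional density for coordinate $k$, given the earlier coordinates. Build $\zeta\sim\Pi$ and $\zeta^*\sim Q$ one coordinate at a time, coupling the two conditional laws maximally. With $d_k$ evaluated on the past of $\zeta^*$, put
$$I=\{k:\zeta_k\ne\zeta_k^*\},\qquad\alpha_k=(1-d_k(\zeta_k))_+,\qquad\beta_k=(1-1/d_k(\zeta^*_k))_+ .$$
Given the joint past and all of $\zeta$, the event $k\in I$ has probability $\alpha_k$. Given the joint past and all of $\zeta^*$, it has probability $\beta_k$.

Taylor's theorem gives $(1-y)_+^2+(y-1)_+^2/y\le2(y\ln y-y+1)$ for $y>0$. The chain rule for relative entropy then yields
$$\mathbb E\sum_k(\alpha_k^2+\beta_k^2)\le2\,\mathrm{KL}(Q\|\Pi).\tag{8}$$

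*Step 2: comparison with a faithful sample.* Using fresh independent randomness, couple each $X_i$ maximally to a point $X_i^\circ\sim P$. Let $J=\{i:X_i^\circ\ne X_i\}$, so that $\Pr(i\in J)=\tau$. Set $L_i^\circ=1$ for $i\in J$, and $L_i^\circ=L_i$ otherwise.

Let $w^\circ$ be the weights that the queries of $\zeta$ give to $X^\circ$, and put $H^\circ=\sum_iw_i^\circ L_i^\circ$. Balance and Theorem 2 give
$$\mathbb EH^\circ\le F+\tau,\qquad\mathbb E\sum_i(w_i^\circ)^2\le\frac2n+\frac1g .$$
Let $E_k$ be the event that some $j\in J$ has $\sigma_{Z_k}(X_j)\le\min_{l\ne j}\sigma_{Z_k}(X_l^\circ)$. Since (3) holds at every point, $\Pr(E_k)\le n\cdot\tau/n=\tau$.

Consider a query $Z_k$ with $n+k\notin I$. Let $i$ be its winner in $X^\circ$ and $j$ its winner in $\zeta^*$. Suppose $i,j\notin I$. There are three cases.

- If $i\in J$, then $L_j^*\le1=L_i^\circ$.
- If $i,j\notin J$, both points occur in both samples. Hence $i=j$ and $L_j^*=L_i^\circ$.
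- If $i\notin J$ and $j\in J$, then $X_j$ scores no more than the winner of $X^\circ$. Hence $E_k$ occurs.

Summing over the queries gives
$$H(\zeta^*)-H^\circ\le\sum_{i\le n}(w_i^\circ+w_i^*)\mathbf 1_{i\in I}+\frac1g\sum_{k\le g}\big(\mathbf 1_{n+k\in I}+\mathbf 1_{E_k}\big).$$
Take expectations, and apply $ab\le\lambda a^2/2+b^2/(2\lambda)$ and (8):
$$\mathbb E_QH-F-2\tau\le\mathbb E\Big[\sum_{i\le n}(w_i^\circ\alpha_i+w_i^*\beta_i)+\sum_{k\le g}\frac{\alpha_{n+k}}g\Big]\le\frac\lambda2\mathbb E_QU+\frac{\mathrm{KL}(Q\|\Pi)}\lambda .$$
Choosing $dQ/d\Pi$ proportional to the exponential in (7) proves (7).

*Step 3: the method of mixtures [18].* Put $A=H-F-2\tau$, and note that $\kappa=1+nU$. Integrate (7) over $\lambda=|N|$, where $N\sim\mathcal N(0,n)$. When $A\ge0$, replacing $|N|$ by $N$ decreases the integrand. Evaluating the Gaussian integral gives
$$\mathbb E\big[\mathbf 1_{A\ge0}\,\kappa^{-1/2}\exp(nA^2/(2\kappa))\big]\le1.$$
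Markov's inequality shows that $H-F\le B^*$ with probability at least $1-\delta$. Applying this to the losses $1-L_i$ gives the same statement for $F-H$. Inequality (2) completes the proof. ∎

### Proof of Theorem 5

*(a)* Put $\eta=n^{-1/d}$ and $m_n=\eta^2m$. All estimates below are uniform in $z$. Near $z$, the Hessian of $\sigma_z$ is $2I+O(\eta^2)$. So for large $n$ the score has a unique minimizer $z'$, and
$$z'=z+\tfrac\theta2\eta^2\nabla m(z)+O(\eta^4),\qquad\sigma_z(x)-\sigma_z(z')=\rho(z',x)^2(1+O(\eta^2)).$$
The set $A$ of points that beat $x=z'+\eta y$ therefore lies between two balls about $z'$, of radii $\eta|y|(1\pm O(\eta^2))$. The linear part of $\varphi$ integrates to zero over such balls. Hence, for $|y|\le\ln n$,
$$nP(A)=v_d\varphi(z')|y|^d+O(\eta^2\ln^{d+2}n).$$

Given $Z=z$, the winner has density $n\varphi(x)(1-P(A))^{n-1}$. On $|y|\le\ln n$, the variable $Y=(X_W-z')/\eta$ thus has density
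$$\varphi(z')\exp\big(-v_d\varphi(z')|y|^d\big)\,\big(1+\eta\,y\cdot\nabla\ln\varphi(z')+o(\eta)\big).$$
The event $|Y|>\ln n$ requires the ball $B(z',\frac12\eta\ln n)$ to be empty, so its probability is smaller than every power of $1/n$.

The leading factor is a radial probability density with covariance $m(z')I/d$. It follows that
$$\mathbb EY=\frac{\eta m}d\nabla\ln\varphi+o(\eta),\qquad\mathbb EYY^\top=\frac mdI+o(1),\qquad\mathbb E|Y|^3=O(1).$$
Expanding $f$ and integrating over $z$ gives
$$\mathbb EV-F=\eta^2\int\varphi\Big[\nabla f\cdot\Big(\frac\theta2\nabla m+\frac md\nabla\ln\varphi\Big)+\frac m{2d}\Delta f\Big]dz+o(\eta^2).$$
Now $\varphi\nabla m=-\frac2dm\nabla\varphi$ and $\nabla(\varphi m)=(1-\frac2d)m\nabla\varphi$. Integrating the last term by parts proves (a).

*(b)* By (a), $\mathbb EV-F\sim c_0n^{-2/d}$ with $c_0>0$. It remains to bound the fluctuations.

Every ball of radius $r\le\operatorname{diam}\mathbb T^d$ has mass at least $c_1r^d$. Two queries both choose $x$ only if the union of their balls through $x$ contains no other test point. The mass of that union is at least the average of the two masses. Therefore
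$$\mathbb E[p_1^2\mid X_1=x]\le\Big(\int\exp\big(-\tfrac12c_1(n-1)\rho(z,x)^d\big)\,P(dz)\Big)^2=O(n^{-2}).$$
Deleting the $i$th test point changes $V$ by at most $p_i$. The Efron–Stein inequality then gives $\operatorname{Var}V\le\mathbb E\sum_ip_i^2=O(1/n)$.

Since $g\ge n$, each of $\sum_iw_iL_i-\mathbb EV$, $B$ and $\sqrt D$ is $O_P(n^{-1/2})$. For our $G$, the left inequality in (2) is an equality. The right side of (1) is therefore
$$F+(c_0+o(1))\,n^{-2/d}+O_P(n^{-1/2}).$$
For $d\ge5$, this exceeds $F$ with probability tending to one. ∎
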